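# Off-policy Causal Estimation in Sampled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weights that transport a network experiment to a new treatment policy are built from the treatments of each unit's neighbors, but network surveys miss ties. We ask how far a Bernoulli experiment can be transported when each tie is recorded with probability $r$ and outcomes are arbitrary bounded functions of at most $s$ treatments. We determine the exact minimax rate exponent, which is given by a complex interpolation norm on a two-dimensional space. Its derivative defines a policy distance $\kappa$ with a sharp threshold: the error is polynomially small below $s\kappa=\log n$, and above it no estimator asymptotically improves on ignoring the data. We compute $\kappa$ in closed form for the balanced design. For nearby policies under any design, it is asymptotically the Kullback–Leibler divergence multiplied by $\operatorname{arccosh}(1/r)/\sqrt{1-r^2}$. This factor is only logarithmic in $1/r$, whereas nonnegative weights pay at least $1/r$.

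## 1. Introduction

When treatments spill over between units, the expected average outcome (EAO) is a nonlinear function of the treatment probability, and an experiment is run at only one point of this curve. Loomba and Eckles [11] estimate other points by expanding outcomes in the Fourier basis of the design. Their weights multiply each interaction of order $k$ by the $k$th power of a policy-shift coefficient $\Delta$. Constructing these weights requires a list of the units that may influence each outcome.

Suppose that the list comes from a survey that records each tie with probability $r$. An interaction of order $k$ then survives with probability $r^k$, so sampling ties acts on the spectrum exactly as shrinking the policy shift does. The analyst can compensate by aiming at $\Delta/r$, which raises the second moment of the weight from $(1+\Delta^2)^s$ to $(1+\Delta^2/r)^s$. This suggests that recording 1% of the ties leaves 10% of the range of estimable nearby policies. We show that it leaves 43%.

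Earlier work on sampled networks corrects parametric regressions [3, 12], or inverts the misclassification of a four-level exposure [10]. Rescaling recorded ties by their inverse sampling probability is also known to give consistent estimates of the average indirect effect [7]. Recent design-based minimax theory [8, 9] takes the interference structure as known. For $r=1$, our threshold is the Kullback–Leibler threshold of Chatterjee and Diaconis [4] for importance sampling. In method, the closest work concerns population recovery from erased data [13, 14]. From it we take the pairing of a bias–variance program with a two-point lower bound (see also [6]) and the use of the three-lines theorem. To our knowledge, the exact dependence of off-policy error on $s$, $r$ and the target policy has not been determined before.

We make four contributions. First, we find the minimax exponent over all estimators and attain it with weights from a convex program in $s+1$ variables. Second, we prove a sharp threshold, beyond which the minimax error tends to its trivial value. Third, we evaluate the threshold for nearby policies and, under the balanced design, for every policy. Finally, we show that nonnegative weights cannot reach it for nearby policies.

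Secs. 2 and 3 give the model and the estimator. Secs. 4 through 6 state the minimax results. Proofs are in Appendix A, except for the calculation for the balanced design, which is in Appendix B.

## 2. Setup and sampled influence sets

Each unit $i\in[n]$ has a fixed outcome function $y_i:\{0,1\}^n\to[-1,1]$ that depends only on the treatments in an unknown influence set $\Gamma_i\subseteq[n]$. We assume that $|\Gamma_i|\le s$ and that each $\Gamma_i$ meets at most $D$ of the other sets. Following [11], put $n_{\rm eff}\triangleq n/(D+1)$.

The treatments $Z_1,\dots,Z_n$ are independent Bernoulli$(p)$. Independently of them and of each other, the ties $j\in\Gamma_i$ are recorded with probability $r$, giving sets $\widehat\Gamma_i\subseteq\Gamma_i$. The probabilities $p,r\in(0,1)$ are fixed and known. The analyst observes $\mathbf Z$, the recorded sets $\widehat\Gamma$, and all $Y_i=y_i(\mathbf Z)$. For a target policy $q\in[0,1]$ with $q\ne p$, the estimand and the minimax error are
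$$
\operatorname{EAO}(q)\triangleq\frac1n\sum_{i=1}^n\mathbb E_q[Y_i],\qquad
R_n\triangleq\inf_{\hat\mu}\,\sup_{(\Gamma_i,y_i)}\mathbb E\big[(\hat\mu-\operatorname{EAO}(q))^2\big]^{1/2}.
$$
The estimator $\hat\mu=0$ shows that $R_n\le1$. In asymptotic statements, $s$ and $D$ vary with $n$ and satisfy
$$
6s(s+\log n)\le D=n^{o(1)}. \tag{1}
$$
The inequality ensures that the model contains typical random networks of in-degree $s$.

Define
$$
\chi(x)\triangleq\frac{x-p}{\sqrt{p(1-p)}},\qquad \Delta\triangleq\frac{q-p}{\sqrt{p(1-p)}},\qquad \ell\triangleq1+\Delta\chi .
$$
Thus $\ell$ is the likelihood ratio for one treatment. For complex functions on $\{0,1\}^s$, write $\langle f,u\rangle\triangleq\mathbb E_p[fu]$ and $\hat f(V)\triangleq\langle f,\chi^V\rangle$, where $\chi^V(x)\triangleq\prod_{j\in V}\chi(x_j)$. We use the dual norms $\|u\|_1=\mathbb E_p|u|$ and $\|f\|_\infty$, and the dual norms
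$$
\|u\|_+^2\triangleq\sum_V r^{-|V|}|\hat u(V)|^2,\qquad \|f\|_-^2\triangleq\sum_V r^{|V|}|\hat f(V)|^2 .
$$
All four are multiplicative under tensor products.

## 3. Spectral transport on the recorded network

Given a real symmetric function $u=\sum_{V\subseteq[s]}a_{|V|}\chi^V$, define
$$
\hat\mu_u\triangleq\frac1n\sum_{i=1}^nY_iW_i,\qquad W_i\triangleq\sum_{V\subseteq\widehat\Gamma_i}\frac{a_{|V|}}{r^{|V|}}\,\chi^V(\mathbf Z).
$$

**Proposition 3.1 (Transport with sampled ties).** *For every network and all outcomes in the model,*
$$
\mathbb E\big[(\hat\mu_u-\operatorname{EAO}(q))^2\big]^{1/2}\le\|\ell^{\otimes s}-u\|_1+n_{\rm eff}^{-1/2}\|u\|_+ . \tag{2}
$$

**Interpretation.** The choice $a_k=(r\Delta)^k$ applies the weights of [11] as though the recorded network were complete. It is unbiased for $\operatorname{EAO}(p+r(q-p))$. The choice $a_k=\Delta^k$ is unbiased for $\operatorname{EAO}(q)$ and has $\|u\|_+^2=(1+\Delta^2/r)^s$. Let $\hat\mu_\star$ be an estimator that minimizes the right side of (2). This is a convex problem in $a_0,\dots,a_s$, and it does not require the individual degrees.

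## 4. Policy distance and minimax error

Call $h$ a *path* if it maps the strip $0\le\operatorname{Re}z\le1$ to the complex functions on $\{0,1\}$ and is bounded, continuous, and analytic in the interior. For $0<\theta<1$, Calderón's interpolation norm [2] is
$$
\|v\|_{[\theta]}\triangleq\inf_{h:\,h(\theta)=v}\ \sup_{t\in\mathbb R}\ \max\big\{\|h(it)\|_1,\ \|h(1+it)\|_+\big\}.
$$
Set $\|v\|_{[0]}\triangleq\|v\|_1$ and $\|v\|_{[1]}\triangleq\|v\|_+$, and define
$$
\Lambda(\theta)\triangleq\log\|\ell\|_{[\theta]},\qquad \kappa\triangleq2\Lambda'(0+).
$$
These depend only on $(p,q,r)$. The function $\Lambda$ is convex, with $\Lambda(0)=0$ and $\Lambda(1)=\frac12\log(1+\Delta^2/r)$.

At $r=1$, the interpolation norm is an $L^{2/(2-\theta)}$ norm. Then $2\Lambda(\theta)/\theta$ is a Rényi divergence and $\kappa=\operatorname{KL}(q\|p)$. Since $\|\cdot\|_+$ grows as $r$ decreases, $\kappa\ge\operatorname{KL}(q\|p)>0$ in general.

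**Theorem 4.1 (Minimax exponent).** *For all $n,s,D$, the worst-case error of $\hat\mu_\star$ is at most*
$$
\min_{0\le\theta\le1}\ n_{\rm eff}^{-\theta/2}\,e^{s\Lambda(\theta)}. \tag{3}
$$
*If $q$ is fixed, (1) holds and $s/\log n\to\alpha\in(0,\infty)$, then*
$$
\frac{\log R_n}{\log n}\to\min_{0\le\theta\le1}\Big\{\alpha\Lambda(\theta)-\frac\theta2\Big\}.
$$

**Interpretation.** A problem about one treatment determines the rate for the whole network. When the minimum is at $\theta=1$, the unbiased weights have the optimal exponent. In general, no estimator has a better exponent than $\hat\mu_\star$, including estimators that try to infer missing ties from outcomes.

**Theorem 4.2 (Sharp threshold).** *Assume (1), and let $q$ be fixed or tend to $p$. Suppose that $s\kappa/\log n\to\lambda<\infty$. If $\lambda<1$, the worst-case error of $\hat\mu_\star$ is $O(n^{-\eta})$ for some $\eta>0$. If $\lambda>1$, then $R_n\to1$.*

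**Interpretation.** Transport requires a population of size about $e^{s\kappa}$. The case $q\to p$ covers degrees much larger than $\log n$, for which only nearby policies can be estimated.

## 5. The cost of missing ties

Define
$$
c(r)\triangleq\frac{\operatorname{arccosh}(1/r)}{\sqrt{1-r^2}}=\int_0^1\frac{dt}{\sqrt{r^2+(1-r^2)t^2}}.
$$
Then $1<c(r)<1/r$, and $c(r)=\log(2/r)+o(1)$ as $r\to0$.

**Theorem 5.1 (Nearby policies).** *For every $p$ and $r$, as $q\to p$,*
$$
\kappa\sim c(r)\,\Delta^2/2\sim c(r)\operatorname{KL}(q\|p).
$$

**Interpretation.** When $s/\log n\to\infty$, the estimable policies extend to $|\Delta|\approx\sqrt{2\log n/(s\,c(r))}$. Sampling the network shrinks this range by the factor $c(r)^{-1/2}$, whatever the design probability. Table 1 gives some values.

| $r$ | $c(r)$ | Optimal weights | Nonnegative weights (at most) | Unbiased weights |
|---|---|---|---|---|
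| 0.5 | 1.52 | 0.81 | 0.71 | 0.50 |
| 0.1 | 3.01 | 0.58 | 0.32 | 0.22 |
| 0.01 | 5.30 | 0.43 | 0.10 | 0.07 |

**Table 1. Range of estimable nearby policies, relative to a known network.** The last three columns are $c(r)^{-1/2}$, $\sqrt r$ (Proposition 6.1), and $\sqrt{r/2}$, the point at which the second moment of the unbiased weight reaches $n$.

**Theorem 5.2 (Balanced design).** *Let $p=1/2$, so that $\Delta=2q-1$. For $0<q<1$,*
$$
\kappa=\int_0^1\frac{\Delta^2\,dt}{\big(1+\sqrt{1-\Delta^2+\Delta^2t^2}\big)\sqrt{r^2+(1-r^2)t^2}}. \tag{4}
$$
*For $q\in\{0,1\}$, the function $\Lambda$ is linear and $\kappa=\log(1+1/r)$.*

**Interpretation.** Formula (4) gives $c(r)\Delta^2/2\le\kappa\le c(r)\Delta^2$, so the logarithmic cost holds along the whole policy curve. At the two endpoints, which define the global treatment effect, accepting bias does not move the threshold.

## 6. Failure of nonnegative weights

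Loomba and Eckles [11] suggest calibration with positive weights as an alternative to their signed weights. On a sampled network, this restriction reduces the set of estimable policies.

**Proposition 6.1 (Nonnegative weights).** *Assume (1), $q\to p$, and $s\Delta^2/\log n\to\delta\in(2r,\infty)$. Every estimator $\sum_iw_iY_i$ with weights $w_i=w_i(\mathbf Z,\widehat\Gamma)\ge0$ has worst-case error at least $1-o(1)$.*

**Interpretation.** For $2r<\delta<2/c(r)$, signed weights converge at a polynomial rate while nonnegative weights do no better than the constant estimate. The proposition allows each weight to depend on all treatments and all recorded ties, so it covers self-normalized and entropy-balancing weights.

## 7. Discussion

An incomplete network supports more policy transport than unbiased weighting suggests. The gain comes from the boundedness of outcomes, which allows the likelihood ratio to be approximated in $L^1$ by a function whose interactions are cheaper to recover from sampled ties.

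The results have limitations. Ties must be missed independently at a known rate, with no false ties, and both policies are homogeneous. The upper bounds hold on every network in the model, but the lower bounds use directed random networks. Additional structure, such as disjoint cliques, may reveal missing ties and permit better rates. We also leave open a closed form for $\kappa$ when $p\ne1/2$, and the behavior within the critical window.

## Appendix A. Proofs

### Preliminaries

Call a path $g$ *dual* if $\|g(it)\|_\infty\le1$ and $\|g(1+it)\|_-\le1$ for all $t$. We use two standard facts: the interpolation inequality and Calderón's duality theorem [1, Ch. 4, in particular Cor. 4.5.2]. For every path $h$, every $v$, and $0<\theta<1$,
$$
\|h(\theta)\|_{[\theta]}\le\sup_t\|h(it)\|_1^{1-\theta}\,\sup_t\|h(1+it)\|_+^{\theta},
\qquad
\|v\|_{[\theta]}=\sup_{g\text{ dual}}|\langle g(\theta),v\rangle|. \tag{5}
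$$
For a dual path $g$, put $\psi(z)\triangleq\langle g(z),\ell\rangle$. Vertical translates of $g$ are dual, so
$$
|\psi(z)|\le e^{\Lambda(\operatorname{Re}z)}. \tag{6}
$$
The three-lines theorem applied to $\psi$, together with (5), shows that $\Lambda$ is convex. The constant paths $g=1$ and $h=\ell$ give $0\le\Lambda(\theta)\le\theta\Lambda(1)$. With $g_1=(1+\Delta\chi/r)/\|\ell\|_+$, the dual path $\|g_1\|_\infty^{z-1}g_1$ gives
$$
\Lambda(\theta)\ge\Lambda(1)-(1-\theta)\log\|g_1\|_\infty. \tag{7}
$$
Hence $\Lambda$ is Lipschitz on $[0,1]$.

**Lemma A.1 (Two-point bound).** *Under (1), for all large $n$ and every $f:\{0,1\}^s\to[-1,1]$,*
$$
R_n\ge|\langle f,\ell^{\otimes s}\rangle|\,\big(1-2\sqrt n\,\|f\|_-\big)-2n^{-1/2}.
$$

*Proof.* Take disjoint blocks $I_1,\dots,I_s\subseteq[n]$ of size $b=\lfloor n/s\rfloor$. Draw $j_{il}$ uniformly from $I_l$, independently over $i$ and $l$, and set $\Gamma_i=\{j_{i1},\dots,j_{is}\}$. The number of sets containing a given unit is binomial with mean at most $1.1s$. By the Chernoff bound, it exceeds $6(s+\log n)$ with probability at most $2^{-6(s+\log n)}$. The network therefore belongs to the model except with probability at most $n^{-3}$.

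Draw a uniform sign $\sigma$ and independent uniform variables $U_i\in[-1,1]$. Define the outcome functions by
$$
y_i(\mathbf Z)=\sigma\operatorname{sgn}\big(f(Z_{j_{i1}},\dots,Z_{j_{is}})-U_i\big).
$$
Let $\nu=\langle f,\ell^{\otimes s}\rangle$. Given $\sigma$, the estimand is an average of $n$ independent variables in $[-1,1]$ with mean $\sigma\nu$. It is thus within $n^{-1/2}$ of $\sigma\nu$ in $L^2$.

Given $(\sigma,\mathbf Z,\widehat\Gamma)$, the $Y_i$ are independent signs with means $\sigma M_i$, where
$$
M_i=\sum_V\hat f(V)\prod_{l\in V}\xi_{il},\qquad \xi_{il}\triangleq\mathbb E\big[\chi(Z_{j_{il}})\mid\mathbf Z,\widehat\Gamma\big].
$$
Here $\xi_{il}$ equals $\chi(Z_{j_{il}})$ if that tie is recorded, and the average of $\chi(Z_j)$ over $I_l$ otherwise. For fixed $i$, these variables are independent and centered, with variance $r+(1-r)/b$. Since $s^2=o(n)$,
$$
\mathbb E M_i^2\le e^{s/(rb)}\|f\|_-^2\le4\|f\|_-^2 .
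$$

The law of $(\mathbf Z,\widehat\Gamma)$ does not depend on $\sigma$. Conditionally on it, the Hellinger affinity between the two laws of the outcomes is $\prod_i(1-M_i^2)^{1/2}$. The total variation distance between the two laws of the data therefore satisfies
$$
\mathrm{TV}\le\mathbb E\Big(\sum_iM_i^2\Big)^{1/2}\le2\sqrt n\,\|f\|_- .
$$
Every estimator has $\mathbb E|\hat\mu-\sigma\nu|\ge|\nu|(1-\mathrm{TV})$. We may assume $|\hat\mu|\le1$, in which case the left side is at most its worst-case error plus $2n^{-3/2}+n^{-1/2}$. ∎

To construct $f$, we average tensor powers of a dual path against the Fejér density
$$
\phi_\gamma(t)\triangleq\frac1{2\pi\gamma}\Big(\int_{-\gamma/2}^{\gamma/2}e^{it\xi}\,d\xi\Big)^2,\qquad\gamma>0.
$$

**Lemma A.2 (Outcomes from dual paths).** *Let $g$ be dual, $0<\theta<1$ and $A\in\mathbb R$. The function*
$$
f=\operatorname{Re}\int_{\mathbb R}g(\theta+it)^{\otimes s}\,e^{-A(\theta+it)}\,\phi_\gamma(t)\,dt
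$$
*satisfies $\|f\|_\infty\le e^{\gamma\theta}$ and $\|f\|_-\le e^{\gamma-A}$.*

*Proof.* The function $\phi_\gamma$ is entire and is $O(t^{-2})$ on horizontal strips. For real $x$, Plancherel's theorem gives
$$
\int|\phi_\gamma(t+ix)|\,dt=\gamma^{-1}\int_{-\gamma/2}^{\gamma/2}e^{-2x\xi}\,d\xi\le e^{\gamma|x|}.
$$
Move the line $z=\theta+it$ to $\operatorname{Re}z=0$ for the first bound and to $\operatorname{Re}z=1$ for the second, and use multiplicativity of the norms. ∎

We also use the following consequence of Montel's theorem and the maximum principle.

**(M)** Suppose analytic functions $\Psi_n$ satisfy $\limsup|\Psi_n|\le1$ locally uniformly on a connected open set, and $\Psi_n\to1$ at one point of it. Then $\Psi_n\to1$ throughout the set.

### Proof of Proposition 3.1

A set $V\subseteq\Gamma_i$ lies in $\widehat\Gamma_i$ with probability $r^{|V|}$. View $y_i$ as a function of $s$ coordinates, adding unused ones if necessary. Then $\mathbb E[Y_iW_i]=\langle y_i,u\rangle$, while $\mathbb E_q[Y_i]=\langle y_i,\ell^{\otimes s}\rangle$. The bias is therefore at most $\|\ell^{\otimes s}-u\|_1$.

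Orthonormality gives $\mathbb EW_i^2=\sum_{V\subseteq\Gamma_i}a_{|V|}^2r^{-|V|}\le\|u\|_+^2$. Summands with disjoint influence sets are independent. As in [11, Thm. 4.1], the variance is then at most $\|u\|_+^2/n_{\rm eff}$. ∎

### Proof of Theorem 4.1

*Upper bound.* Put $\rho=n_{\rm eff}^{-1/2}$ and consider the norm
$$
K(F)=\min_u\big\{\|F-u\|_1+\rho\|u\|_+\big\},
$$
with the minimum over complex $u$. For $F=\ell^{\otimes s}$, taking real parts and averaging over permutations does not increase the objective. Thus $K(\ell^{\otimes s})$ is the minimum of the right side of (2).

Let $h$ be a path with $h(\theta)=\ell$ and boundary norms at most $M$. On both boundary lines, $K(\rho^{\theta-z}h(z)^{\otimes s})\le\rho^\theta M^s$. By the three-lines theorem, the same bound holds at $z=\theta$. Taking the infimum over $h$ and $\theta$ proves (3).

*Lower bound.* Let $\Lambda_*(x)=\min_\theta\{\Lambda(\theta)-\theta x\}$, which is 1-Lipschitz. Call $x\ge0$ *attainable* if, for every $\epsilon>0$ and all large $s$, some $f:\{0,1\}^s\to[-1,1]$ has
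$$
\|f\|_-\le e^{-s(x-\epsilon)},\qquad\langle f,\ell^{\otimes s}\rangle\ge e^{s(\Lambda_*(x)-\epsilon)}.
$$
We show that every $x\ge0$ is attainable.

First let $x=\Lambda'(\theta)$ at a point of differentiability $\theta\in(0,1)$. By (5), choose a dual path with $\psi(\theta)$ real and at least $e^{\Lambda(\theta)-1/s^2}$. Put
$$
\Psi_s(\zeta)=\psi(\theta+\zeta/s)^s\,e^{-s\Lambda(\theta)-x\zeta}.
$$
Then $\Psi_s(0)\to1$, so (6) and (M) give $\Psi_s\to1$. Also $|\Psi_s|\le1$ on the imaginary axis. Apply Lemma A.2 with $A=sx$ and $\gamma=\epsilon s/2$. By dominated convergence,
$$
\langle f,\ell^{\otimes s}\rangle=e^{s\Lambda_*(x)}\operatorname{Re}\int\Psi_s(it)\,\phi_{\epsilon/2}(t)\,dt=e^{s\Lambda_*(x)}(1+o(1)).
$$
The function $e^{-\gamma}f$ shows that $x$ is attainable.

The attainable set is closed, so it contains all one-sided derivatives of $\Lambda$. Three cases remain.

- Between $\Lambda'(\theta-)$ and $\Lambda'(\theta+)$, the function $\Lambda_*$ is affine. Split the coordinates in the corresponding proportion and take the tensor product of the two functions.
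- For $x<\Lambda'(0+)$, we have $\Lambda_*(x)=0$. Use the function for $\Lambda'(0+)$.
- For $x>x_1\triangleq\Lambda'(1-)$, we have $\Lambda_*(x)=\Lambda(1)-x$. Multiply the function for $x_1$ by $e^{-s(x-x_1)}$.

Now take $x=1/(2\alpha)+2\epsilon$, so that $\sqrt n\|f\|_-\to0$. Lemma A.1 gives
$$
R_n\ge n^{\alpha\Lambda_*(1/(2\alpha))-3\alpha\epsilon-o(1)}-2n^{-1/2}.
$$
Since $\Lambda\ge0$ and $\Lambda(1)>0$, we have $\alpha\Lambda_*(1/(2\alpha))>-1/2$. The last term is therefore negligible for small $\epsilon$. Let $\epsilon\to0$. ∎

### Proof of Theorem 4.2

By convexity, $\Lambda(\theta)/\theta$ is nondecreasing and at least $\kappa/2$. Moreover,
$$
\lim_{\theta\downarrow0}\ \limsup_{n\to\infty}\frac{2\Lambda(\theta)}{\theta\kappa}=1. \tag{8}
$$
For fixed $q$, this is the definition of $\kappa$. For $q\to p$, it is shown in the proof of Theorem 5.1. If $\lambda<1$, the claim follows from (3) and (8) with a small fixed $\theta$.

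Let $\lambda>1$ and $L=\log n$. Choose a dual path with $\psi(1/L)$ real and at least $e^{\Lambda(1/L)-1/(ns)}$. Put
$$
\Psi_n(\zeta)=\psi(\zeta/L)^s\,e^{-\lambda\zeta/2},\qquad0<\operatorname{Re}\zeta<L.
$$
By (8), $s\Lambda(x/L)\to\lambda x/2$ uniformly for bounded $x\ge0$. Hence $\Psi_n(1)\to1$, and (6) and (M) give $\Psi_n\to1$ on the right half-plane. By (6), these functions are also uniformly bounded on $\operatorname{Re}\zeta=1$.

Fix $0<\epsilon<(\lambda-1)/2$. Apply Lemma A.2 with $\theta=1/L$, $A=\lambda L/2$ and $\gamma=\epsilon L$. Then
$$
\|f\|_\infty\le e^\epsilon,\qquad\|f\|_-\le n^{\epsilon-\lambda/2},\qquad\langle f,\ell^{\otimes s}\rangle=\operatorname{Re}\int\Psi_n(1+it)\,\phi_\epsilon(t)\,dt\to1.
$$
Lemma A.1 applied to $e^{-\epsilon}f$ gives $\liminf R_n\ge e^{-\epsilon}$. Let $\epsilon\to0$. ∎

### Proof of Theorem 5.1

Let $\tau=\operatorname{arccosh}(1/r)$ and $\omega=\tau z/2$, so that $c(r)=\tau/(r\sinh\tau)$. For small complex $v$, up to errors $O(|v|^3)$,
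$$
\log\|1+v\chi\|_1=\frac{(\operatorname{Im}v)^2}2,\qquad
\log\|1+v\chi\|_+=\frac{|v|^2}{2r},\qquad
\log\|e^{v\chi}\|_-=\frac{\operatorname{Re}(v^2)+r|v|^2}2 .
$$

For the upper bound, let $Q(z)=\sinh(\omega)\sinh(\tau-\omega)/(2r)$. On $\operatorname{Re}z=0$, we have $\operatorname{Re}Q=\frac12(\operatorname{Im}\sinh(\tau-\omega))^2$. On $\operatorname{Re}z=1$, we have $\tau-\omega=\bar\omega$, so $Q=|\sinh(\tau-\omega)|^2/(2r)$. The path
$$
h(z)=e^{-\epsilon^2Q(z)}\big(1+\epsilon\sinh(\tau-\omega)\chi\big)
$$
therefore has boundary norms $1+O(|\epsilon|^3)$. With $\epsilon=\Delta/\sinh(\tau-\theta\tau/2)$, (5) yields
$$
\Lambda(\theta)\le\frac{\Delta^2}{2r}\cdot\frac{\sinh(\theta\tau/2)}{\sinh(\tau-\theta\tau/2)}+O(|\Delta|^3). \tag{9}
$$

For the lower bound, take
$$
g(z)=\exp\Big(\frac{\Delta\sinh\omega}{r\sinh\tau}\,\chi-\frac{\Delta^2\sinh2\omega}{4r\sinh\tau}-C_0|\Delta|^3z\Big).
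$$
On $\operatorname{Re}z=0$, the exponent is imaginary. At $\omega=\tau/2+it$, the first term contributes $\Delta^2\cos(2t)/(4r)+O(|\Delta|^3)$ to $\log\|g\|_-$, and the second contributes $-\Delta^2\cos(2t)/(4r)$. Thus $g$ is dual for small $\Delta$ if $C_0=C_0(p,r)$ is large enough. Since $\psi(0)=1$, (6) gives
$$
\kappa/2\ge\psi'(0)=c(r)\Delta^2/4-C_0|\Delta|^3. \tag{10}
$$

Recall that $\kappa/2\le\Lambda(\theta)/\theta$. Divide (9) by $\theta\Delta^2$, then let $\Delta\to0$ and afterwards $\theta\to0$. The right side tends to $c(r)/4$. Together with (10), this proves $\kappa\sim c(r)\Delta^2/2$ and also (8). Finally, $\operatorname{KL}(q\|p)\sim\Delta^2/2$. ∎

### Proof of Proposition 6.1

Assume $\Delta>0$; the other case is symmetric. Choose $\epsilon\in(0,1/2)$ with $(1-2\epsilon)^2\delta>2r$. Use the random network of Lemma A.1. Set $Y_i=1$ if $\sum_l\chi(Z_{j_{il}})\ge(1-\epsilon)s\Delta$, and $Y_i=-1$ otherwise. Under $q$, the sum has mean $s\Delta$ and variance $O(s)$. Since $s\Delta^2\to\infty$, we have $\operatorname{EAO}(q)\to1$.

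Under the design, Bernstein's inequality gives
$$
\mathbb P\Big(\sum_l\xi_{il}\ge(1-2\epsilon)s\Delta\Big)\le\exp\Big(-\frac{(1-2\epsilon)^2s\Delta^2}{2r+o(1)}\Big)=o(1/n).
$$
With probability tending to one, this event occurs for no $i$. In that case, the conditional Chebyshev inequality gives $\mathbb P(Y_i=1\mid\mathbf Z,\widehat\Gamma)=O(1/(s\Delta^2))$ uniformly in $i$.

The estimate is positive only if units with $Y_i=1$ carry more than half of the total weight. By the conditional Markov inequality, this has probability $o(1)$. Hence, for some network in the model, the error is at least $1-o(1)$ with probability $1-o(1)$. ∎

## Appendix B. The balanced design

### Proof of Theorem 5.2

Here $\chi=\pm1$, and by symmetry we take $\Delta>0$. If $\Delta=1$, then $\log\|g_1\|_\infty=\Lambda(1)$. Inequality (7) gives $\Lambda(\theta)=\theta\Lambda(1)$, as claimed. For $0<\Delta<1$, we construct a path and a dual path that certify each other's optimality, in the manner of [5].

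*Step 1: construction.* Put $\beta=\sqrt{1-\Delta^2}$ and $m=(1-r^2)\beta^2/(r^2\Delta^2)$. Using the Jacobi functions with parameter $m$, define
$$
S(\omega)=-i\operatorname{sn}(i\omega),\qquad C(\omega)=\operatorname{cn}(i\omega),\qquad N(\omega)=\operatorname{dn}(i\omega).
$$
We use the following classical facts [15, Ch. 22]. For $m>1$ they follow from the reciprocal-modulus transformation, and for $m=1$ the functions are elementary.

- The functions are analytic, and bounded on closed substrips, in $|\operatorname{Re}\omega|<T\triangleq\int_0^\infty[(1+x^2)(1+mx^2)]^{-1/2}dx$.
- They are real on the real axis. On the imaginary axis, $S$ is imaginary, $C$ is real, and $N\in[-1,1]$.
- They satisfy $C^2=1+S^2$, $N^2=1+mS^2$, $S'=CN$ and $C'=SN$.
- They satisfy $C(a+b)=C(a)C(b)+S(a)S(b)N(a+b)$.

Define $\tau\in(0,T)$ by $S(\tau)=\Delta/\beta$. Then $C(\tau)=1/\beta$ and $N(\tau)=1/r$. Integrating $d\omega=dS/(CN)$ with $S=t\Delta/\beta$ gives
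$$
\frac\tau r=\int_0^1\frac{\Delta\,dt}{\sqrt{1-\Delta^2+\Delta^2t^2}\,\sqrt{r^2+(1-r^2)t^2}}. \tag{11}
$$
With $\omega=\tau z/2$, let
$$
g(z)=C(\omega)+S(\omega)\chi/r,\qquad h(z)=\beta\big(C(\tau-\omega)+S(\tau-\omega)\chi\big).
$$
Then $g(0)=1$ and $h(0)=\ell$, and the addition formula gives $\langle g,h\rangle\equiv1$. Write the pointwise product as $gh=1+\mu\chi$. Multiplying its two values gives
$$
1-\mu^2=\beta^2\big(C(\omega)^2-S(\omega)^2/r^2\big). \tag{12}
$$
Thus $\mu^2=\Delta^2N(\omega)^2$. Since $\mu(0)=\Delta$, analyticity gives $\mu=\Delta N(\omega)$.

On $\operatorname{Re}z=0$, the product $gh$ is positive and the two values of $g$ have equal modulus. Hence $\|g\|_\infty\|h\|_1=1$ there. On $\operatorname{Re}z=1$, we have $\tau-\omega=\bar\omega$, so $\langle g,h\rangle=1$ gives $\|g\|_-^2=1/\beta$ and $\|h\|_+^2=\beta$. The product of the norms is therefore one on both lines.

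*Step 2: optimality.* Let $J(z)=\int_0^z\langle g',h\rangle$ and $B=J(1)-\log\|g(1)\|_-$. For $z$ and $z_0$ on the same boundary line, the norms of that line satisfy
$$
\|g(z)\|\,\|h(z_0)\|\ge\operatorname{Re}\langle g(z),h(z_0)\rangle,
$$
with equality at $z=z_0$. Differentiating along the line shows that $\log\|g\|-\operatorname{Re}J$ is constant on it.

Consequently, $e^{Bz-J}g$ and $e^{J-Bz}h$ have norm one on both lines. They grow at most exponentially, so they are bounded by the Phragmén–Lindelöf principle. Their pairing is one, so the two parts of (5) give
$$
\log\|h(\theta)\|_{[\theta]}=B\theta-J(\theta).
$$

To pass from $h(\theta)$ to $\ell$, consider the convex function $v\mapsto\|v\|_{[\theta]}-\langle1,v\rangle$ on real $v$. Near $\ell$ we have $v>0$, and (5) shows that this function lies between $0$ and $O(\theta)$. It is therefore $O(\theta)$-Lipschitz on a smaller neighborhood. Since $h(\theta)-\ell=O(\theta)$,
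$$
e^{\Lambda(\theta)}-1=\|h(\theta)\|_{[\theta]}-\langle1,h(\theta)\rangle+O(\theta^2)=B\theta+O(\theta^2).
$$
The last equality uses $J'(0)+\langle1,h'(0)\rangle=\langle g,h\rangle'(0)=0$. Thus $\kappa=2B$.

*Step 3: evaluation.* For $z\in[0,1]$, write $g=C(1+v\chi)$ with $v=S/(rC)$, where all functions are evaluated at $\omega$. Then $C^{-2}=1-r^2v^2$ and $dv/d\omega=N/(rC^2)>0$. The value $v_1$ at $z=1$ satisfies $C^2(1+rv_1^2)=1/\beta$, and so depends smoothly on $\Delta$.

With $G=C\langle\chi,h\rangle$, we have $dJ=d\log C+G\,dv$. Hence
$$
\kappa=2\int_0^{v_1}G\,dv-\log(1+rv_1^2). \tag{13}
$$
Multiply $gh=1+\mu\chi$ by $\chi-v$ and take expectations to get $(1-v^2)G=\mu-v$. By (12),
$$
\mu=\Big(1-\frac{(1-\Delta^2)(1-v^2)}{1-r^2v^2}\Big)^{1/2},\qquad G=\frac{\Delta^2-r^2v^2}{(1-r^2v^2)(\mu+v)}.
$$
So $G$ is smooth in $(v,\Delta)$, and
$$
\partial_\Delta G=\frac{\Delta}{\mu(1-r^2v^2)}=\frac{C^2}{N}.
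$$
At $z=1$, we have $G=\beta CS=rv_1/(1+rv_1^2)$. The terms containing $dv_1/d\Delta$ therefore cancel when (13) is differentiated, leaving
$$
\frac{d\kappa}{d\Delta}=2\int_0^{\tau/2}\frac{C^2}{N}\cdot\frac{N}{rC^2}\,d\omega=\frac\tau r .
$$
Finally, $0\le\kappa\le2\Lambda(1)\to0$ as $\Delta\to0$. Integrating (11) in $\Delta$ gives (4). ∎
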